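# A Conditional Lower Bound for Deterministic Polynomial-Time Online Set Multi-cover, and an Unconditional One for Weighted Covering by Distinct Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *online set multi-cover problem*, $m$ sets on $n$ elements are known in advance. Elements arrive one at a time, and an arriving element $e$ must be covered by $r_e\le R$ different sets. Randomized polynomial-time algorithms with competitive ratio $O(\log m\log n)$ are known.

In this paper, we show that this performance is impossible in deterministic polynomial time, assuming that random unbalanced bipartite graphs have no short certificates of expansion. Under this hypothesis, every such algorithm has ratio $\Omega(R/\log R)=(mn)^{\Omega(1)}$ on an infinite family of unit-cost instances. For unit costs the dependence on $R$ is tight up to logarithmic factors, and exponential preprocessing gives a deterministic ratio of $O(\log m\log(mn))$.

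We also study the variant in which the $r_e$ sets must come from distinct providers. With two cost values, every deterministic algorithm has ratio $2^{\Omega(\sqrt{\log(mn)})}$, unconditionally, although the randomized ratio is polylogarithmic. With unit costs, a hypothesis on refuting random $k$-SAT rules out polylogarithmic ratios in deterministic polynomial time.

## 1 Introduction

An instance of the *weighted set multi-cover* problem has a ground set $\mathcal U$ of $n$ elements and an indexed family $\mathcal S$ of $m\ge2$ subsets with positive costs. Every element $e$ has a positive integer requirement $r_e$. A subfamily *satisfies* $e$ if at least $r_e$ of its members contain $e$. We write $R=\max_e r_e$ and assume that $\mathcal S$ satisfies every element.

We consider two more general requirements as well. In *multi-cover with distinct providers*, each set belongs to one provider, and the chosen sets containing $e$ must come from at least $r_e$ providers. In *matroid multi-cover*, each element has a matroid on $\mathcal S$ with rank function $\mathrm{rk}_e$, and a subfamily $A$ satisfies $e$ if $\mathrm{rk}_e(A)\ge r_e$. Each of these three problems is a special case of the next.

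In the *online* versions, the algorithm is first given the whole instance. Some of the elements then arrive, and each must be satisfied on arrival by irrevocably choosing sets. The algorithm has *competitive ratio* $c$ if its (expected) cost is always at most $c\cdot OPT$ plus an absolute constant, where $OPT$ is the least cost of satisfying the elements that arrived. Running time includes preprocessing.

For online set cover, where $R=1$, Alon et al. [1] give a deterministic polynomial-time algorithm with ratio $O(\log m\log n)$. Randomization improves this by at most a constant factor in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [20], and by at most doubly logarithmic factors in unbounded time [21]. Online primal-dual and multiplicative-update methods [6] give randomized polylogarithmic ratios for multi-cover [2,5,7], covering integer programs [16] and submodular cover [15]. The last result implies a randomized ratio of $O(\log m\log(mn))$ for weighted matroid multi-cover.

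Derandomization has been harder when $R>1$. Alon, Azar and Gutner [2] observe that the method of [1] does not seem to extend, and their deterministic algorithm meets only a $1-\varepsilon$ fraction of each requirement. Chen et al. [7] give a randomized primal-dual algorithm and ask for a deterministic one. In this paper, we prove the following results.

- **Main result (Theorem 3).** Assume that the expansion of random unbalanced bipartite graphs has no short certificates (Hypothesis 1). Then every deterministic polynomial-time algorithm for unit-cost set multi-cover has ratio $\Omega(R/\log R)$ on infinitely many instances with $mn\le R^{O(1)}$.
- **Upper bounds for unit costs (Theorems 1 and 2).** Matroid multi-cover has ratio $O(\log m\log(mn))$ in randomized polynomial time, and also deterministically after exponential preprocessing. Set multi-cover has ratio $O((R+\log n)\log m)$ in deterministic polynomial time.
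- **Distinct providers (Theorems 4 and 5).** With two cost values, every deterministic algorithm has ratio $2^{\Omega(\sqrt{\log(mn)})}$, whatever its running time. With unit costs, no deterministic polynomial-time algorithm has a polylogarithmic ratio, assuming that random $k$-SAT has no subexponential refutations (Hypothesis 2).

The idea behind the main result is that the offline solution can buy the algorithm's own sets, after which the adversary asks for one more. To be safe, the algorithm must hold sets that form an expander with the elements. A random choice achieves this. We show that an algorithm that achieves it on *every* instance yields certificates of expansion.

The algorithm of Theorem 1 withstands adaptive offline adversaries. Ben-David et al. [4] prove that such algorithms can be derandomized, and Deng and Mahajan [11] construct a problem for which this cannot be done computably. Under Hypothesis 1, set multi-cover is a standard problem for which it cannot be done efficiently. Some assumption is needed here, because the preprocessing in Theorem 1 takes polynomial time if $\mathrm P=\mathrm{NP}$.

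## 2 Algorithms for the Online Multi-cover Problem with Unit Costs

In this section, all costs are 1. We write $x(C)=\sum_{S\in C}x_S$. A *flat* of $e$ is a subfamily of $\mathcal S$ that equals its span in the matroid of $e$.

Algorithm 2.1 combines a multiplicative update, as in [6,15], with repeated sampling. Its randomness is a *tape* of independent uniform numbers in $[0,1]$, and its $i$-th draw uses the $i$-th number.

> 1: Set $A\leftarrow\emptyset$, $x_S\leftarrow1/m$ for all $S$, and $L\leftarrow\lceil4\ln(8n(m+1)^3)\rceil$.
>
> 2: When $e$ arrives, repeat lines 3–5 (one *step*) while $\mathrm{rk}_e(A)<r_e$:
>
> 3: While some flat $F$ of $e$ has $x(\mathcal S\setminus F)<\Delta:=r_e-\mathrm{rk}_e(F)$, multiply $x_S$ by $1+1/\Delta$ for all $S\notin F$.
>
> 4: Let $C$ be the complement of the span of $A$ in the matroid of $e$, and let $a\leftarrow\lceil x(C)\rceil$.
>
> 5: Draw $La$ sets independently from $C$, with probabilities $x_S/x(C)$, and add them to $A$.

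**Algorithm 2.1:** The online algorithm for unit-cost matroid multi-cover.

In line 3, the flat is found by minimizing the submodular function $\mathrm{rk}_e(F)+x(\mathcal S\setminus F)$ with a fixed deterministic polynomial-time procedure [14]. It therefore depends only on $x$ and $e$.

**Theorem 1.** *For every unit-cost instance of matroid multi-cover, with probability at least $1-1/m$ over the tape, Algorithm 2.1 has cost $O(\log m\log(mn))\cdot OPT$ on all arrival sequences simultaneously. Given rank oracles, it runs in polynomial time. A good tape can be found in exponential time, which gives a deterministic algorithm with the same ratio.*

*Proof.* We establish three claims.

(1) At all times, $x(\mathcal S)\le1+OPT\cdot\log_2(2m^2)$.

(2) After line 3, for every integer $a\ge1$, at most $(m+1)^{2a}$ flats $F$ of $e$ have $\mathrm{rk}_e(F)<r_e$ and $x(\mathcal S\setminus F)\le a$.

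(3) With probability at least $1-1/(4m)$, every run has $|A|\le4L\,x(\mathcal S)$.

First, we prove (1). An update in line 3 adds less than 1 to $x(\mathcal S)$. An optimal solution $O$ has at least $\Delta$ sets outside $F$, so the update multiplies $\prod_{S\in O}x_S$ by at least $(1+1/\Delta)^\Delta\ge2$. A variable is less than $\Delta\le m$ just before it is multiplied, so all variables stay in $[1/m,2m]$. Hence there are at most $|O|\log_2(2m^2)$ updates.

Second, we prove (2) by Karger's contraction argument [19]. Write $r=r_e$. Build an independent family $J$ of size $\max(r-a,0)$ by repeatedly adding a set outside the span of $J$, with probability proportional to $x$. When $|J|=r-\Delta$, the weight outside the span is at least $\Delta$. Thus every flat $F$ counted in (2) satisfies
$$\Pr[J\subseteq F]\ge\prod_{\Delta=a+1}^{r}\Big(1-\frac a\Delta\Big)\ge m^{-a},$$
since the product is $1/\binom ra$ if $r>a$ and is empty otherwise. A flat of rank less than $r$ that contains $J$ is spanned by $J$ and fewer than $a$ further sets. So each $J$ lies in at most $(m+1)^a$ such flats, and (2) follows by taking expectations.

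Third, we prove (3). A *record* is a list $(e_1,C_1),\dots,(e_T,C_T)$ in which $C_t$ is the complement of a flat of $e_t$ of rank less than $r_{e_t}$. The steps of any run form a record. The elements $e_1,\dots,e_t$ determine the vector $x^t$ obtained after line 3 of step $t$, and $x^t(C_t)\ge1$. Put $a_t=\lceil x^t(C_t)\rceil\le2x^t(C_t)$, and call $w=\sum_ta_t$ the weight of the record. There are at most $2^w$ choices of $(a_1,\dots,a_T)$. By (2), there are at most $(2n(m+1)^2)^w$ records of weight $w$.

Fix a record. It determines the tape positions and the distribution used in each step. A chosen set lies in no later $C_s$. So the record can occur only if all draws of step $t$ fall in $Z_t=C_t\setminus\bigcup_{s>t}C_s$, for every $t$. The families $Z_t$ are disjoint and $x^t\le x^T$, so this event has probability
$$\prod_t\Big(\frac{x^t(Z_t)}{x^t(C_t)}\Big)^{La_t}\le\exp\Big(-L\sum_t\big(x^t(C_t)-x^t(Z_t)\big)\Big)\le\exp\Big(-L\big(\tfrac w2-x^T(\mathcal S)\big)\Big).$$
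If $w\ge4x^T(\mathcal S)$, this is at most $\exp(-Lw/4)\le(8n(m+1)^3)^{-w}$. The probability that some such record can occur is therefore at most $\sum_{w\ge1}(4m+4)^{-w}<1/(4m)$. Since $|A|\le Lw$, claim (3) holds.

Claims (1) and (3) give the ratio. Each step chooses a new set, so a run has at most $m$ steps and polynomially many draws. Over all records of length at most $m$, the draws compare tape entries with only $2^{\mathrm{poly}(m,n)}$ thresholds. Truncating the entries to polynomially many bits thus changes no draw, except with probability $1/(2m)$. Finally, a good truncated tape can be found by testing all tapes on all arrival sequences. □

The next theorem is a routine adaptation of the potential functions in [1,2]. We include it to show that our main lower bound is nearly tight.

**Theorem 2.** *Unit-cost online set multi-cover has a deterministic polynomial-time algorithm with competitive ratio $O((R+\log n)\log m)$.*

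*Proof.* Start with $x_S=2^{-\lceil\log_2m\rceil}$. Let $x(e)=\sum_{S\ni e}x_S$, let $A(e)$ be the number of chosen sets containing $e$, and put
$$\Phi=2^{|A|}\exp(-x(\mathcal S))+\sum_e2^{-A(e)}\exp(x(e)/2).$$
Initially $\Phi\le2n+1$. While the arriving element $e$ is unsatisfied, we make a pass over the unchosen sets $S\ni e$. For each of them we double $x_S$, and then choose $S$ or not so that $\Phi$ does not increase. If the old value of $x_S$ was 1, we choose $S$.

To see that this is possible, let $\xi\le1$ be the old value and choose $S$ with probability $\xi$. In expectation, each term that changes is multiplied by $(1+\xi)\exp(-\xi)\le1$ or by $(1-\xi/2)\exp(\xi/2)\le1$. There are only polynomially many decisions, so computing $\Phi$ to inverse polynomial accuracy keeps $\Phi=O(n)$.

Every pass doubles the variable of a set in the optimal solution, so there are $O(OPT\log m)$ passes. At the start of a pass $A(e)<R$, so $x(e)=O(R+\log n)$, and the pass adds at most $x(e)$ to $x(\mathcal S)$. The first term of $\Phi$ gives $|A|=O(x(\mathcal S)+\log n)$, which proves the theorem. □

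## 3 A Lower Bound for Deterministic Polynomial-Time Algorithms for the Online Set Multi-cover Problem

In this section, we prove the main result. For integers $b>a\ge3$ and a power of two $d$, let $G_d$ be the random bipartite graph with $N=d^b$ left vertices and $B=d^a$ right vertices, in which each edge appears independently with probability $d/B$.

Call such a graph *shrinking* if some $B/d$ left vertices have at most $B/d^2$ neighbors. By a union bound, $G_d$ is shrinking with probability at most $N^{B/d}2^B\exp(-B+B/d^2)=o(1)$. Our hypothesis says that this is hard to certify.

**Hypothesis 1.** *There are integers $b>a\ge3$ such that for every $c$ and infinitely many powers of two $d$, no nondeterministic circuit of size $d^c$ accepts $G_d$ with probability at least $1/2$ and rejects every shrinking graph.*

Applebaum, Barak and Wigderson [3] assume that planted shrinking sets are hard to detect. Chlamtáč, Dinitz and Makarychev [9] make a related conjecture and prove integrality gaps. Hypothesis 1 is our own variant. Its degree and shrinkage are small powers of the graph size, and it concerns nondeterministic circuits, as Rudich's demi-bit conjecture does [23]. We do not derive it from these earlier assumptions.

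We use the set lower bound protocol of Goldwasser and Sipser, with the verifier's coins fixed after amplification. The size of a circuit counts its inputs and outputs.

**Lemma 1 ([13]).** *Let $Z\subseteq\{0,1\}^u\times\{0,1\}^v$ have a nondeterministic circuit of size $\Gamma$, let $0<\tau\le1$, and put $p(y)=\Pr_z[(y,z)\in Z]$. Some nondeterministic circuit of size $\Gamma^{O(1)}$ accepts every $y$ with $p(y)\ge\tau$ and accepts only $y$ with $p(y)\ge\tau/2$.*

Let $\Sigma=\{0,1\}^h$. Call $\mathcal P\subseteq\Sigma^B$ *$\Gamma$-unavoidable* if every nondeterministic circuit of size $\Gamma$ that accepts at least $3/4$ of $\Sigma^B$ accepts a member of $\mathcal P$.

Our hard instances come from a *template* with parameters $s\ge B$, $\rho$ and $Q$. A *block* is a word in $\Sigma^s$, and a *table* is a list of $\rho Q$ blocks. The template specifies the following.

- It turns every table into a unit-cost instance with $m$ sets. There are $s$ *shared* sets, numbered $1,\dots,s$. Every block of the table has its own elements, and possibly its own *private* sets.
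- The names of sets and elements do not depend on the table. Whether an element can be satisfied depends only on its block. Elements that cannot be satisfied are deleted.
- For every $I\subseteq[s]$ of size $B$, some blocks are declared *$I$-weak*. Each of them has an *$I$-attack*, which is a list of its satisfiable elements.

The next lemma plants a weak block in every round, although the algorithm reads the whole table in advance. Its use of many independent blocks is in the spirit of Fortnow and Santhanam [12]. Extracting certificates from a deterministic algorithm also underlies the hardness results for range avoidance [8,18,22].

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Consider a template with $Q\ge30\rho B\ln(m+1)$, a set $\mathcal P\subseteq\Sigma^B$ and a deterministic online algorithm. Suppose that:*

(i) *for every fixed arrival sequence, a circuit of size $\Gamma$ computes the algorithm's choices from the table;*

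(ii) *$\mathcal P$ is $\Gamma^{c_0}$-unavoidable;*

(iii) *for every $I$ and every $H\in\mathcal P$, a block that equals $H$ on $I$ and is uniformly random elsewhere is $I$-weak with probability greater than $3/4$.*

*Then there are a table and a sequence of $t\le\rho$ attacks, on different blocks, such that:*

(a) *each attack is the $I$-attack of an $I$-weak block, where $I$ contains all shared sets chosen before the attack, and no private set of that block was chosen before the attack;*

(b) *either $t=\rho$, or the algorithm chooses more than $B$ sets.*

*Proof.* We may assume that nothing is chosen before the first arrival. Divide the table into $\rho$ groups of $Q$ blocks, and put $\delta_i=(4(m+1)^B)^{-i}$.

After $i$ rounds, we will have fixed the first $i$ groups, $i$ attacks, and families $A_0=\emptyset,A_1,\dots,A_i$ of at most $B$ sets each. Call a completion of the table *consistent* if the algorithm holds exactly $A_j$ after attack $j$, for every $j\le i$. We maintain two invariants: at least a $\delta_i$ fraction of the completions are consistent, and (a) holds for each of them. Both hold for $i=0$. Let $i<\rho$.

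First, we select a position in group $i+1$. By (i), consistency is decided by a circuit of size $\Gamma^{O(1)}$, with an exponent independent of $i$. Apply Lemma 1 with $\tau=\delta_i/2$, taking group $i+1$ as $y$ and the later groups as $z$. By averaging, the accepted set $Y$ has density at least $\delta_i/2$. For every $y\in Y$, at least a $\delta_i/4$ fraction of the choices of $z$ are consistent.

Let $Y_j\subseteq\Sigma^s$ be the projection of $Y$ to its $j$-th block. It also has a nondeterministic circuit of size $\Gamma^{O(1)}$. Since $Y\subseteq Y_1\times\dots\times Y_Q$, at most $8\ln(2/\delta_i)$ projections have density below $7/8$. At most $B$ blocks have a private set in $A_i$. As $Q>B+8\ln(2/\delta_\rho)$, there is a $j$ such that $Y_j$ has density at least $7/8$ and block $j$ has no private set in $A_i$.

Second, we make this block weak. Choose $I$ of size $B$ containing the shared sets of $A_i$. Apply Lemma 1 to $Y_j\subseteq\Sigma^I\times\Sigma^{[s]\setminus I}$ with $\tau=1/2$. The resulting circuit has size at most $\Gamma^{c_0}$ for a suitable constant $c_0$. By Markov's inequality it accepts at least $3/4$ of $\Sigma^I$, so by (ii) it accepts some $H\in\mathcal P$.

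At least $1/4$ of the extensions of $H$ lie in $Y_j$, and by (iii) more than $3/4$ of them are $I$-weak. Hence some $\omega\in Y_j$ is $I$-weak. Fix group $i+1$ to be a member of $Y$ whose $j$-th block is $\omega$, and append the $I$-attack of this block.

Third, we fix the algorithm's response. At least a $\delta_i/4$ fraction of the remaining completions are consistent with $A_0,\dots,A_i$, and (a) holds for all of these. If the algorithm holds more than $B$ sets after the new attack on one of them, we take that table and stop. Otherwise there are at most $(m+1)^B$ possible families, and the most frequent one serves as $A_{i+1}$. If we complete $\rho$ rounds, the whole table is fixed and is consistent. □

**Theorem 3.** *Assume Hypothesis 1. Every deterministic polynomial-time algorithm for online set multi-cover has competitive ratio $\Omega(R/\log R)$ on an infinite family of unit-cost instances with $mn\le R^{O(1)}$. In particular, there is an $\varepsilon>0$ such that no such algorithm has ratio $O((mn)^\varepsilon)$.*

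*Proof.* Let $d$ be a large power of two, let $B$ and $N$ be as in Hypothesis 1, and put
$$K=B/d,\qquad s=m=2B,\qquad\ell=\log_2m,\qquad\rho=d\ell+1,\qquad Q=B^2.$$
A symbol is a string of $N\log_2K$ bits. It encodes the *column* consisting of those $v\in[N]$ whose $\log_2K$ bits are all zero. A random column thus contains each $v$ independently with probability $1/K=d/B$.

There are no private sets. Block $\beta$ has the elements $(\beta,v,r)$ for $v\in[N]$ and $r\in[2d+1]$. Such an element has requirement $r$, and it belongs to set $j$ exactly when $v$ lies in column $j$ of block $\beta$.

A block is $I$-weak if there is an $E\subseteq[N]$ of size $K$ such that:

- (W1) at most $K/d$ columns in $I$ meet $E$, and each $v\in E$ lies in $\deg_I(v)\le2d$ columns in $I$;
- (W2) each column outside $I$ contains at most $\ell$ members of $E$;
- (W3) each $v\in E$ lies in at least $d/2$ columns outside $I$.

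Fix one such $E$. The $I$-attack presents $(\beta,v,\deg_I(v)+1)$ for every $v\in E$. We prove three claims.

(1) Lemma 2 applies for infinitely many $d$.

(2) On the resulting input, the algorithm chooses more than $B$ sets.

(3) On the resulting input, $OPT=O(K\log d)$.

First, we prove (1). The bound on $Q$ holds for large $d$. The instance has size $d^{O(1)}$, so (i) holds with $\Gamma=d^{O(1)}$. A uniform word in $\Sigma^B$ encodes a graph distributed as $G_d$. Let $\mathcal P$ consist of the words whose graph is shrinking and has all left degrees at most $2d$.

Suppose that a circuit of size $\Gamma^{c_0}$ accepts $3/4$ of the words and none in $\mathcal P$. Given a graph, we can check its left degrees, guess a word that encodes it, and run this circuit. This rejects all shrinking graphs and accepts $G_d$ with probability at least $3/4-N\exp(-d/3)\ge1/2$. So Hypothesis 1 implies (ii) for infinitely many $d$.

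For (iii), fix $H\in\mathcal P$ and a set $E$ satisfying (W1). The other $B$ columns are random and independent of $E$. Condition (W2) fails with probability at most $B\binom K\ell K^{-\ell}\le B/\ell!=o(1)$. By Chernoff's bound, (W3) fails with probability at most $K\exp(-d/8)=o(1)$.

Second, we prove (2). Before an attack, all chosen sets are in $I$. Each of the $K$ arriving elements needs a set outside $I$. By (W2), the algorithm chooses at least $K/\ell$ new sets. Since $\rho K/\ell>B$, the claim holds in both cases of Lemma 2(b).

Third, we prove (3). For every attack, take the sets of $I$ whose columns meet $E$. This uses at most $\rho K/d\le2K\ell$ sets in total. Now each of the at most $\rho K$ arriving elements is satisfied by adding any one set that contains it and lies outside the $I$ of its attack. By (W3), such sets form at least a $1/(4K)$ fraction of $\mathcal S$. So $\lceil4K\ln(\rho K)\rceil+1$ uniformly random sets complete the solution with positive probability.

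Hence the ratio is $\Omega(B/(K\log d))=\Omega(d/\log d)$. By (W3) and the construction, $d/2\le R\le2d+1$. Also $mn\le d^{O(1)}$, with an exponent depending only on $a$ and $b$. □

The proof applies even to algorithms given by polynomial-size circuits, although such circuits decide every language in BPP. The good tape of Theorem 1 does not help them, because it depends on the instance. The proof also covers set cover with repetitions [2]: present $(\beta,v)$ exactly $\deg_I(v)+1$ times.

## 4 Lower Bounds for the Online Multi-cover Problem with Distinct Providers

In this section, we show that providers allow an unconditional lower bound, and also a computational one based on random $k$-SAT. Both use restrictions of polynomials to lines, as in the local decoding of Reed–Muller codes.

Fix a prime power $q$, integers $D\ge2$ and $1\le g<q$, and nonzero directions $v_1,\dots,v_M\in\mathbb F_q^D$. A *$u$-curve* is a set
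$$\{(z+tv_u,\,f(t)):t\in\mathbb F_q\}\subseteq\mathbb F_q^D\times\mathbb F_q,$$
where $z\in\mathbb F_q^D$ and $f$ is a polynomial of degree less than $g$. There are $q^{D-1+g}$ such curves for each $u$.

**Lemma 3.** *If $M\le\binom{D+g-1}g$, the directions can be chosen so that for every $W\subseteq[M]$ there is a function $P_W:\mathbb F_q^D\to\mathbb F_q$ with the following properties. For $u\in W$, the graph of $P_W$ is a union of $q^{D-1}$ $u$-curves. For $u\notin W$, every $u$-curve contains at most $g$ points of this graph.*

*Proof.* Since $g<q$, the homogeneous polynomials of degree $g$ form a space of functions of dimension $\binom{D+g-1}g$. Choose $M$ points whose evaluation maps on this space are linearly independent. These points are nonzero. Let $P_W$ be a member of the space with $P_W(v_u)=0$ for $u\in W$ and $P_W(v_u)=1$ otherwise.

The coefficient of $t^g$ in $P_W(z+tv_u)$ is $P_W(v_u)$. If $u\in W$, the part of the graph above each line of direction $v_u$ is therefore a $u$-curve. If $u\notin W$, then $P_W(z+tv_u)-f(t)$ has degree exactly $g$, and so it has at most $g$ roots. □

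**Theorem 4.** *There is an infinite family of instances of multi-cover with distinct providers, each with two cost values, on which every deterministic online algorithm has competitive ratio $2^{\Omega(\sqrt{\log(mn)})}$.*

*Proof.* Let $M=2^g$ and $D=g+1$, and let $q$ be a power of two with $gM^2\le q\le2gM^2$. Lemma 3 applies because $2^g\le\binom{2g}g$.

The elements are $(i,z,y,r)$ with $i,r\in[M]$ and $(z,y)\in\mathbb F_q^D\times\mathbb F_q$, and the requirement is $r$. Each provider $u\in[M]$ has one *expensive* set, which is the whole ground set and costs $\kappa=q^D/g$. For every $i$ and every $u$-curve $\gamma$, it also has the *cheap* set $\{i\}\times\gamma\times[M]$, which costs 1. Thus $\log(mn)=O(g^2)$.

The adversary works in phases $i=1,\dots,M$. Let $W_i$ be the set of providers whose expensive set was chosen before phase $i$. If $W_i=[M]$, the adversary stops. Otherwise it presents $(i,z,P_{W_i}(z),|W_i|+1)$ for every $z$.

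First, the algorithm pays at least $M\kappa$. This is clear if the adversary stops early. Otherwise, note that each element of phase $i$ needs a provider outside $W_i$. So either the algorithm chooses a new expensive set in this phase, or by Lemma 3 it ends the phase with at least $q^D/g=\kappa$ cheap sets of index $i$. These sets are different for different phases.

Second, $OPT\le2\kappa$. The sets $W_i$ are nested, so some provider lies outside $W_i$ in every phase that was played. Take its expensive set. For each phase $i$ and each $u\in W_i$, add the $q^{D-1}$ cheap sets of $u$ whose curves form the graph of $P_{W_i}$. This satisfies all arriving elements at cost at most $\kappa+M^2q^{D-1}\le2\kappa$.

Hence the algorithm pays at least $2^{g-1}\cdot OPT$. □

Together with [15], Theorem 4 separates deterministic from randomized algorithms for online submodular cover, even when all functions that may arrive are known in advance. In contrast, the recent super-polylogarithmic bounds for online directed Steiner network [17] also hold for randomized algorithms. By Theorem 1, the two different costs in Theorem 4 are essential.

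For unit costs we use a nondeterministic, subexponential strengthening of the random $k$-SAT assumption of Daniely and Shalev-Shwartz [10]. A random clause consists of $k$ independent uniform literals.

**Hypothesis 2.** *There is an $\varepsilon>0$ such that for every integer $C$ there is a $k$ with the following property. For infinitely many powers of two $N$, no nondeterministic circuit of size $2^{N^\varepsilon}$ accepts at least half of the $k$-CNF formulas with $N$ variables and $N^C$ clauses and rejects all satisfiable ones.*

**Theorem 5.** *Assume Hypothesis 2. No deterministic polynomial-time algorithm for unit-cost online multi-cover with distinct providers has competitive ratio $(\log(mn))^{O(1)}$.*

*Proof.* Fix any $D\ge3$ with $1/(D-1)<\varepsilon$, and take $k$ from Hypothesis 2 for $C=4D+1$. Let $N$ be a large power of two. Let $g$ be the least integer with $\binom{D+g-1}g\ge2N$, so that $g=O(N^{1/(D-1)})$ and $g\le N$. Put
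$$q=N^4,\qquad X=q^D,\qquad B=NX=N^C,\qquad s=4B,\qquad\rho=2gN+1,\qquad Q=B^2.$$
Apply Lemma 3 with one direction for each of the $2N$ literals.

There are $4N$ providers. The shared sets are the pairs $(z,j)\in\mathbb F_q^D\times[4N]$, and $(z,j)$ belongs to provider $j$. A symbol is a clause, so a block $\omega$ assigns a clause $\omega_{z,j}$ to each shared set.

Block $\beta$ has the elements $(\beta,z,y,r)$ with $(z,y)\in\mathbb F_q^D\times\mathbb F_q$ and requirement $r\in[4N]$. The shared set $(z,j)$ contains all elements with coordinate $z$. For every provider $j$, literal $\lambda$ and $\lambda$-curve $\gamma$, the block has a private set of provider $j$. This set contains $(\beta,z,y,r)$ exactly when $(z,y)\in\gamma$ and $\lambda$ occurs in $\omega_{z,j}$. Thus $\log(mn)=O(N^{1/(D-1)}\log N)$.

Given $I$, call $z$ *light* if at most $2N$ of the sets $(z,j)$ lie in $I$. At least $X/2$ points are light. A block is $I$-weak if some assignment satisfies all clauses indexed by $I$ and, at every light $z$, falsifies at least $2^{-k}N$ of the clauses $\omega_{z,j}$.

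Fix such an assignment. Let $W$ be its set of true literals, and let $J_z$ be the set of $j$ for which it satisfies $\omega_{z,j}$. The $I$-attack presents $(\beta,z,P_W(z),|J_z|+1)$ for every light $z$.

First, Lemma 2 applies for infinitely many $N$, with $\mathcal P$ the set of satisfiable formulas. The bound on $Q$ holds for large $N$. Condition (i) holds with $\log\Gamma=O(N^{1/(D-1)}\log N)=o(N^\varepsilon)$, so Hypothesis 2 gives (ii). For (iii), fix an assignment satisfying $H$. Every light point has at least $2N$ random clauses, each falsified with probability $2^{-k}$. The block therefore fails to be weak with probability at most $X\exp(-2^{-k}N/4)=o(1)$.

Second, the algorithm chooses more than $B$ sets. The element presented at $z$ needs a set of a provider $j\notin J_z$. There are two possibilities.

- It is the shared set $(z,j)$. This set is outside $I$, so it is new, and it contains one element of the attack.
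- It is a private set of the block, which is also new. Its literal occurs in the falsified clause $\omega_{z,j}$, so it is not in $W$. By Lemma 3, the set contains at most $g$ elements of the attack.

Each attack thus forces at least $X/(2g)$ new sets, and $\rho X/(2g)>B$.

Third, $OPT=O(X\log N)$. For every attack, provider and true literal, take the $q^{D-1}$ private sets whose curves form the graph of $P_W$. They cover the element presented at $z$ by every provider in $J_z$, and their total number is at most $\rho\cdot4N^2X/q\le12X$. At each $z$, at most $\rho$ elements arrive. Each of them is completed by any one of at least $2^{-k}N$ of the $4N$ shared sets at $z$. A random choice shows that $O(2^k\log\rho)$ shared sets per point suffice.

Hence the ratio is $\Omega(N/\log N)$, which exceeds $(\log(mn))^{D-2}$ for large $N$. Since $D$ can be arbitrarily large, the theorem follows. □

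## 5 Conclusion

We have examined when randomization can be removed from online multi-cover. Under Hypothesis 1, the best ratio for unit-cost set multi-cover in deterministic polynomial time is linear in $R$ up to logarithmic factors. Either randomness or exponential time makes it polylogarithmic. With distinct providers and two cost values, no deterministic algorithm has a polylogarithmic ratio, and this needs no hypothesis.

Two questions remain. Can Theorem 3 be based on Hypothesis 2 or on a worst-case assumption? Can the bound of Theorem 4 be raised to $(mn)^{\Omega(1)}$?
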